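\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[textwidth=16cm,textheight=23.5cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\m}{\mathsf m}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\Imp}{\operatorname{Imp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title{Small-cost asymptotics for monotone mean-field games\\ with non-commuting singular controls}
\author{Claude}
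\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the equilibria of mean-field games with singular controls and non-commuting jump impact as the proportional control cost $\eps$ tends to zero. We assume two-sided controls, bracket generating and equiregular impact fields, a cocoercive monotone interaction, and a smooth non-degenerate frictionless equilibrium. If Lie brackets of length $s$ are needed to span the noise, then a player's loss from the friction is $(\bar\Lambda+o(1))\,\eps^{2s/(4s-1)}$, where $\bar\Lambda$ is given by a stationary control problem. These exponents lead from the classical $2/3$ for proportional costs towards the classical $1/2$ for fixed costs. For $s\ge2$ equilibria are asymptotically of impulse type, although there is no fixed cost. If the brackets of length $s$ add a single direction and costs are symmetric, the rescaled deviation from the frictionless state converges in law, given time and type, to a multiple of $U_1+\sqrt{1-1/s}\,U_2$ with independent uniform $U_1,U_2$. The results hold for all exact equilibria and for all sufficiently accurate approximate ones, and we prove that the latter exist. For the Brockett integrator we also show that equilibria with velocity bound $K$ have a Gaussian, a uniform and a trapezoidal phase, separated by $K\asymp\eps^{-1/2}$ and $K\asymp\eps^{-5/7}$.
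\end{abstract}

\section{Introduction}

Mean-field games (MFGs), which go back to Huang, Malham\'e and Caines \cite{HMC} and to Lasry and Lions \cite{LL}, describe equilibria of large populations whose members interact through their distribution. When the cost of an adjustment is proportional to its size, the players use singular controls. Equilibria of such games were constructed by Fu and Horst \cite{FH}, and their relation to bounded velocity and $N$-player games is studied in \cite{CGL}. Fixed costs lead instead to MFGs of impulse control \cite{ALS,Ber}.

Denkert and Horst \cite{DH} let the impact $\gamma$ of a multi-dimensional singular control depend on the state. If the outcome of a jump does not depend on the path along which it is executed, their state process solves a Marcus-type SDE. For the general case they introduce \emph{MFGs of parametrisations}, in which that path is part of the strategy. Their theorems concern existence. They do not say what the equilibria look like, or how much the choice of the path matters.

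We answer these questions for small control costs. With an uncontrolled type process $Y$, the game reads formally
\begin{equation}\label{game}
\begin{cases}
1.&\text{take a flow $(\mu_t)$ of distributions of states and types as given,}\\
2.&\text{minimise }\ \E\big[\int_0^T f(t,\mu_t,X_t,Y_t)\,dt+\eps\int_0^T c(X_t,d\xi_t)\big]\ \text{ over $\xi$ of finite variation,}\\
&\text{where }\ dX_t=b(t,X_t,Y_t)\,dt+\sigma(t,X_t,Y_t)\,dW_t+\gamma(X_t)\,d\xi_t,\\
3.&\text{require that }\mu_t=\mathcal L(X_t,Y_t).
\end{cases}
\end{equation}
Path-independence forces the columns of $\gamma$ to commute. We assume instead that their Lie brackets span the state space. A round trip in the control can then leave a net displacement of the state. This happens for a vehicle that parks sideways, and for a trader whose cross-impact on a price is not a gradient.

The following heuristic gives the scale of the answer. A displacement of size $h$ along a bracket of length $s$ requires a loop of length about $h^{1/s}$. Brownian noise produces such a displacement in time $h^2$. Staying within distance $h$ of the frictionless optimum thus costs about $h^2+\eps h^{1/s-2}$ per unit of time, which suggests $h=\eps^{s/(4s-1)}$.

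Our main results make this precise. They require equiregular impact fields, a smooth non-degenerate frictionless equilibrium and a cocoercive form of Lasry--Lions monotonicity (Assumptions \ref{A}--\ref{C}). Let $s$ be the bracket length needed to span the noise. Theorem \ref{main} shows that in every equilibrium the loss from the friction is $(\bar\Lambda+o(1))\eps^{2s/(4s-1)}$, with exponents
\[
\tfrac23,\quad \tfrac47,\quad \tfrac6{11},\quad \tfrac8{15},\quad\dots\quad\longrightarrow\quad\tfrac12 .
\]
It characterises $\bar\Lambda$ and the limiting distributions of the players by a stationary problem whose jump cost is homogeneous of degree $1/s$. For $s\ge2$ it also shows that asymptotically the whole control cost is spent on impulses. Lumpy adjustment can therefore come from the geometry of the impact alone. Theorem \ref{explicit} gives closed formulas when the brackets of length $s$ add one direction and costs are symmetric.

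Singular equilibria are constructed in \cite{DH,FH} as limits of equilibria with a velocity bound $K$. Theorem \ref{phases} shows, for the Brockett integrator \cite{Bro}, that this approximation passes through two other regimes. For $K\ll\eps^{-1/2}$ the players are distributed as under quadratic costs. For $\eps^{-1/2}\ll K\ll\eps^{-5/7}$ they are distributed as under ordinary proportional costs. The impulse regime appears for $K\gg\eps^{-5/7}$.

For a single agent with commuting impact, small-cost asymptotics are well understood. The exponent $2/3$ and the uniform law for proportional costs appear in \cite{Dix,JS,Rog,ST}, and the multi-dimensional cell problem in \cite{PST}. The exponent $1/2$ and the triangular law for fixed costs appear in \cite{AMS,Bar,Dix}. Closest to our work are the papers of Cai, Rosenbaum and Tankov \cite{CRT,CRT2} on tracking an It\^o process with additive controls. We borrow from them the use of occupation measures for lower bounds. In these works the exponent is set by the cost function, and in \cite{Aut} by the roughness of the target. Here it is set by the Lie algebra of the impact. Deterministic counterparts are the complexity estimates for following a curve with a nonholonomic system \cite{GZ,Jea03}. Like them, we rely on the nilpotent approximation \cite{Bel,Jea}. We are not aware of earlier small-cost asymptotics for stochastic singular control along brackets.

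The main difficulty is that for $s\ge2$ efficient loops have diameter $h^{1/s}\gg h$. The rescaled state makes unbounded excursions, and the noise acts during these excursions. We therefore do not take limits of paths. We first identify the minimal jump cost at Euclidean scale $h$. We then measure the cost of holding a distribution fixed by transporting it back after a short Gaussian perturbation. This yields both a lower bound and a matching strategy, and needs no regularity theory for a corrector equation. Monotonicity finally transfers both bounds to equilibria.

Section \ref{sec:game} contains the model and the results. Section \ref{sec:cell} treats the stationary problem, Section \ref{sec:eq} the equilibria, and Section \ref{sec:K} the three phases. Open questions are collected in Section \ref{sec:concl}, and two longer proofs are deferred to the appendix.

\textbf{Notation.} We write $\mathcal L$ for the law of a random variable, $\#$ for push-forwards, $|\cdot|$ for the Euclidean norm, and $\mathcal P_2$ for the probability measures with finite second moment, with the Wasserstein topology. Constants $C$ may change from line to line and do not depend on $\eps$. Unspecified limits are taken as $\eps\to0$.

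\section{The mean-field game}\label{sec:game}

\subsection{Controls in parametrisations}

The state takes values in $\R^d$, the control in $\R^l$ and the Brownian motion $W$ in $\R^m$. The type solves
\[
dY_t=b^0(t,Y_t)\,dt+\sigma^0(t,Y_t)\,dW_t,\qquad Y_0=y_0\in\R^{d'}.
\]

\begin{assumption}\label{A}
\begin{enumerate}[label=(A\arabic*)]
\item The functions $b,\sigma,b^0,\sigma^0$ are bounded, continuous, and Lipschitz in space uniformly in time. The columns $\gamma_1,\dots,\gamma_l$ of $\gamma$ are smooth and globally Lipschitz.
\item The cost $c(x,v)$ is continuous, and it is convex and positively homogeneous of degree one in $v\in\R^l$. Moreover $C^{-1}|v|\le c(x,v)\le C|v|$.
\end{enumerate}
\end{assumption}

We use the parametrisations of \cite{DH}, a stochastic version of the graph completions of \cite{BR}.

\begin{definition}
An admissible control $\xi$ consists of a filtered probability space with a Brownian motion $W$ and continuous processes $(\bar X,\bar\xi,\bar t)$ on $[0,1]$ with the following properties.
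\begin{enumerate}[label=(\roman*)]
\item The time scale $\bar t$ is non-decreasing from $0$ to $T$, and $\bar\xi$ has finite variation.
\item With $\iota_t:=\inf\{u:\bar t_u>t\}\wedge1$, the processes stopped at $\iota_t$ are $\mathcal F_t$-measurable.
\item With $X_t:=\bar X_{\iota_t}$ and $M_t:=\int_0^t b(u,X_u,Y_u)\,du+\int_0^t\sigma(u,X_u,Y_u)\,dW_u$,
\[
\bar X_u=x_0+M_{\bar t_u}+\int_0^u\gamma(\bar X_v)\,d\bar\xi_v .
\]
\item With $\Gamma_t:=\int_0^{\iota_t}c(\bar X,d\bar\xi/d|\bar\xi|)\,d|\bar\xi|$, we have $\E[\int_0^T|X_t|^2dt+\Gamma_T]<\infty$.
\end{enumerate}
The set of admissible controls is $\mathcal A_\infty$. For $K<\infty$, the set $\mathcal A_K$ consists of those with $\bar t_u=Tu$ for which $t\mapsto\bar\xi_{t/T}$ is $K$-Lipschitz.
\end{definition}

Non-decreasing controls acting through the fields $\pm\gamma_i$, in the format of \cite{DH}, correspond to $c(x,v)=\sum_i(c_i^+(x)v_i^++c_i^-(x)v_i^-)$. Unlike \cite{DH}, we do not ask the state to move monotonically during a jump, since this would exclude loops. The cost of a control against a flow $\mu$ is
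\[
J_\eps(\mu,\xi):=\E\Big[\int_0^Tf(t,\mu_t,X_t,Y_t)\,dt+\eps\Gamma_T\Big].
\]

\begin{definition}
Let $K\in(0,\infty]$ and $\eta\ge0$. A control $\xi\in\mathcal A_K$ with flow $\mu_t=\mathcal L(X_t,Y_t)$ is an $\eta$-equilibrium in $\mathcal A_K$ if $J_\eps(\mu,\xi)\le J_\eps(\mu,\xi')+\eta$ for all $\xi'\in\mathcal A_K$. It is exact if $\eta=0$. Its loss is
\[
\Loss_\eps:=J_\eps(\mu,\xi)-\E\int_0^T\inf_x f(t,\mu_t,x,Y_t)\,dt .
\]
\end{definition}

The loss is what a single player would gain if she alone could move freely.

\subsection{The frictionless game and the depth of the noise}

Without frictions, each player minimises $f$ pointwise. We write $\theta=(t,y)$ and $\theta_t=(t,Y_t)$, and we put $\m(d\theta):=dt\,\P(Y_t\in dy)$. For a function $g(x,y)$ let $\|g\|_*:=\sup|D_xg|+\operatorname{Lip}_{(x,y)}(D_xg)$.

\begin{assumption}\label{B}
\begin{enumerate}[label=(B\arabic*)]
\item The function $f$ is continuous on $[0,T]\times\mathcal P_2(\R^{d+d'})\times\R^{d+d'}$, and $|f(t,\mu,x,y)|\le C(1+|x|^2+|y|^2+\int|z|^2\mu(dz))$.
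\item There is a bounded function $x^*\in C^{1,2}([0,T]\times\R^{d'};\R^d)$ with bounded derivatives such that, with $S_t:=x^*(\theta_t)$ and $\mu^0_t:=\mathcal L(S_t,Y_t)$,
\[
F(\theta,x):=f(t,\mu_t^0,x,y)-f(t,\mu_t^0,x^*(\theta),y)\ge C^{-1}|x-x^*(\theta)|^2 .
\]
The Hessian $D^2_xF$ exists and is bounded and continuous.
\item For all $t$ and $\mu$, the function $g=f(t,\mu,\cdot)-f(t,\mu^0_t,\cdot)$ satisfies $\|g\|_*^2\le C\int g\,d(\mu-\mu_t^0)$.
\end{enumerate}
\end{assumption}

By (B2), $S$ is an equilibrium of the frictionless game. Condition (B3) is a cocoercive form of Lasry--Lions monotonicity. It holds for Cournot-type costs $f_0(t,x,y)+\nabla G(\int\varphi\,d\mu)\cdot\varphi(x,y)$, where $G$ is convex with Lipschitz gradient and the components of $\varphi$ are Lipschitz with $\|\varphi_i\|_*<\infty$.

Let $\Delta^j(x)$ be the span at $x$ of all iterated Lie brackets of $\gamma_1,\dots,\gamma_l$ of length at most $j$. The fields themselves have length one, and $\Delta^0(x):=\{0\}$.

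\begin{assumption}\label{C}
We have $\bigcup_j\Delta^j(x)=\R^d$ for every $x$. On an open neighbourhood $O$ of the closure of the range of $x^*$, each $\dim\Delta^j(x)$ is constant.
\end{assumption}

We fix an integer $r\ge2$ with $\Delta^r=\R^d$ on $O$. The volatility of the gap $X-S$ at $X=S$ is
\[
\Sigma(\theta):=\sigma(t,x^*(\theta),y)-D_yx^*(\theta)\,\sigma^0(\theta).
\]
The \emph{depth of the noise} is the least $s\ge1$ such that the columns of $\Sigma(\theta)$ lie in $\Delta^s(x^*(\theta))$ for all $\theta$. Thus $s\le r$. We set
\[
h:=\eps^{s/(4s-1)},\qquad\text{so that }\ \eps=h^{4-1/s},\qquad\text{and}\qquad Z_t:=\frac{X_t-S_t}{h}.
\]

\begin{remark}
Commuting fields give $s=1$. Every other depth occurs as well. For $d\ge3$, the chained system $\gamma_1=\partial_1+\sum_{i\ge3}x_{i-1}\partial_i$, $\gamma_2=\partial_2$ has $\dim\Delta^j=j+1$ for $1\le j<d$. Hence $s=d-1$ if $\Sigma$ has rank $d$. Assumption \ref{B} holds, for example, for $f=|x-\varphi(y)|^2+\kappa\,x\cdot\int x'\,d\mu$ with $\varphi\in C_b^2$ and $\kappa\ge0$. In that case $x^*(t,y)=\varphi(y)-\frac{\kappa}{2+\kappa}\E[\varphi(Y_t)]$.
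\end{remark}

\subsection{Minimal jump costs and the cell problem}

The minimal jump cost $\cC(x,x')$ is the infimum of $\int c(x_u,d\zeta_u)$ over all continuous paths $\zeta$ of finite variation for which $dx_u=\gamma(x_u)\,d\zeta_u$ leads from $x$ to $x'$. Its behaviour on small Euclidean scales follows from the nilpotent approximation, as we show in Appendix \ref{app:geo}.

\begin{proposition}\label{geo}
There is a continuous function $N_x(z)$ of $x\in O$ and $z\in\Delta^s(x)$ with the following properties. All estimates are uniform for $x$ in compact subsets of $O$.
\begin{enumerate}[label=(\roman*)]
\item $N_x$ is subadditive, positively homogeneous of degree $1/s$, and comparable to $\operatorname{dist}(\cdot,\Delta^{s-1}(x))^{1/s}$.
\item Let $x_n\to x\in O$, $z_n\to z\in\R^d$ and $h_n\downarrow0$. If $\ell:=\liminf h_n^{-1/s}\cC(x_n,x_n+h_nz_n)$ is finite, then $z\in\Delta^s(x)$ and $N_x(z)\le\ell$.
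\item For small $z\in\Delta^s(x)$ there is $x'$ with $|x'-x-z|\le C|z|^{1+1/s}$ and $\cC(x,x')\le N_x(z)+o(|z|^{1/s})$.
\item $\cC(x,x+z)\le C|z|^{1/r}$ for all small $z\in\R^d$.
\end{enumerate}
\end{proposition}

Properties (ii) and (iii) determine $N$. By (i), $N_x$ is invariant under translations by $\Delta^{s-1}(x)$.

Let $Q_\theta(z):=\frac12z^\top D_x^2F(\theta,x^*(\theta))z$ and $N_\theta:=N_{x^*(\theta)}$. Let $V_\theta$ be the $Q_\theta$-orthogonal complement of $\Delta^{s-1}(x^*(\theta))$ in $\Delta^s(x^*(\theta))$, and let $p_\theta$ be the $Q_\theta$-orthogonal projection of $\R^d$ onto $V_\theta$. The maps $Q,p,\Sigma$ are bounded and continuous, and
\begin{equation}\label{Nbounds}
N_\theta(z)=N_\theta(p_\theta z)\ \text{ on }\Delta^s(x^*(\theta)),\qquad C^{-1}|v|^{1/s}\le N_\theta(v)\le C|v|^{1/s}\ \text{ on }V_\theta .
\end{equation}

\begin{definition}
For $\rho\in\mathcal P_2(V_\theta)$ and $\delta>0$ let
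\[
\omega_\theta(\delta,\rho):=\inf\E\big[N_\theta(U'-U-p_\theta\Sigma(\theta)B)\big],
\]
where $U$ and $U'$ have law $\rho$ and $B\sim\mathcal N(0,\delta I_m)$ is independent of $U$. The holding cost and the value of the cell problem are
\begin{equation}\label{cell}
I_\theta(\rho):=\sup_{\delta>0}\frac{\omega_\theta(\delta,\rho)}{\delta},\qquad
\Lambda(\theta):=\inf_{\rho\in\mathcal P_2(V_\theta)}\Big\{\int Q_\theta\,d\rho+I_\theta(\rho)\Big\}.
\end{equation}
We put $\bar\Lambda:=\int\Lambda\,d\m$.
\end{definition}

If $\cG_\delta$ denotes the law of $p_\theta\Sigma(\theta)B$, then $\omega_\theta(\delta,\rho)$ is the cost of transporting $\rho*\cG_\delta$ back to $\rho$. By Lemma \ref{celllemma} below, $\bar\Lambda$ is finite, and it is positive unless $p_\theta\Sigma(\theta)=0$ for $\m$-a.e.\ $\theta$.

\subsection{The main results}

Given bounds $K_\eps\in(0,\infty]$, an \emph{asymptotic equilibrium} is a family of $o(h^2)$-equilibria in $\mathcal A_{K_\eps}$. Every family of exact equilibria is one. For finite $K$, exact equilibria exist by \cite[Corollary 3.8]{Lac}. We do not study their existence for $K=\infty$.

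We describe a control by its occupation measure $\Pi^\eps:=\int_0^T\mathcal L(\theta_t,Z_t)\,dt$ and by
\[
\Imp_\eps(\delta,\eta):=\eps\,\E\int_0^{T-\delta h^2}\frac{\Gamma_{t+\delta h^2}-\Gamma_t}{\delta h^2}\,\mathbf 1_{\{|Z_{t+\delta h^2}-Z_t|>\eta\}}\,dt\ \le\ \eps\,\E[\Gamma_T].
\]
This is the control cost spent in windows of length $\delta h^2$ in which $Z$ moves by more than $\eta$. The noise alone moves $Z$ by about $\sqrt\delta$ in such a window.

\begin{theorem}\label{main}
Let Assumptions \ref{A}--\ref{C} hold, and let $K_\eps\in(0,\infty]$ satisfy $K_\eps h^{4-3/r}\to\infty$. Then asymptotic equilibria exist, and each of them has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The loss and the control cost satisfy
\[
\eps^{-\frac{2s}{4s-1}}\Loss_\eps\to\bar\Lambda,\qquad
\eps^{-\frac{2s}{4s-1}}\;\eps\,\E[\Gamma_T]\to\frac{2s}{4s-1}\,\bar\Lambda .
\]
\item The measures $\Pi^\eps$ are tight as $\eps\to0$. Every weak accumulation point has the form $\m(d\theta)\rho_\theta(dz)$, where $\rho_\theta$ is a minimiser in \eqref{cell} for $\m$-a.e.\ $\theta$.
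\item If $s\ge2$, then impulses account for the whole control cost:
\[
\lim_{\eta\to0}\ \liminf_{\delta\to0}\ \liminf_{\eps\to0}\ \eps^{-\frac{2s}{4s-1}}\Imp_\eps(\delta,\eta)=\frac{2s}{4s-1}\,\bar\Lambda .
\]
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:eq}. When $V_\theta$ is a line, the shape of the limit depends on $s$ only.

\begin{theorem}\label{explicit}
In the setting of Theorem \ref{main}, suppose that $\dim\Delta^s=\dim\Delta^{s-1}+1$ on $O$ and that $c(x,\cdot)$ is even. Choose $e\in V_\theta$ with $Q_\theta(e)=1$, define $a\ge0$ by $p_\theta\Sigma(\theta)\Sigma(\theta)^\top p_\theta^\top=a\,ee^\top$, and set
\[
\nu:=N_\theta(e),\qquad\beta:=\sqrt{1-1/s},\qquad w:=\Big(\tfrac34\,a\,\nu\,(2\beta)^{1/s-1}\Big)^{\frac{s}{4s-1}}\qquad(0^0:=1).
\]
Then $\Lambda(\theta)=\frac{4s-1}{3s}w^2$. The unique minimiser in \eqref{cell} is
\[
\rho_\theta=\mathcal L\big(w\,(U_1+\beta U_2)\,e\big),\qquad U_1,U_2\text{ independent and uniform on }[-1,1].
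\]
In particular, $\Pi^\eps\to\m(d\theta)\rho_\theta(dz)$ for every asymptotic equilibrium.
\end{theorem}

For $s=1$ this law is uniform. For $s\ge2$ it is the trapezoidal stationary law of a Brownian motion that jumps from $\pm w(1+\beta)$ to $\pm w(1-\beta)$. It becomes triangular as $s\to\infty$.

Our last result concerns the Brockett integrator. Here $X=(H,X^3)\in\R^2\times\R$ starts at $0$, there are no types, and with $x\times v:=x_1v_2-x_2v_1$ and $\kappa\ge0$,
\begin{equation}\label{brockett}
\begin{gathered}
dH_t=d\xi_t+d(W^1_t,W^2_t),\qquad dX^3_t=\tfrac12H_t\times d\xi_t+dW^3_t,\\
c(x,v)=|v|,\qquad f(\mu,x)=|x|^2+\kappa\,x\cdot\textstyle\int x'\,\mu(dx').
\end{gathered}
\end{equation}

\begin{theorem}\label{phases}
Consider exact equilibria of \eqref{brockett} with finite bounds $K=K_\eps\to\infty$, and let $\rho^\eps:=\frac1T\int_0^T\mathcal L(X^3_t/w_\eps)\,dt$ with $w_\eps$ as below.
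\begin{enumerate}[label=(\Roman*)]
\item If $K\eps^{1/2}\to0$ and $w_\eps=K^{-1/2}$, then $\Loss_\eps\sim2Tw_\eps^2$ and $\rho^\eps\to\mathcal N(0,1)$.
\item If $K\eps^{1/2}\to\infty$, $K\eps^{5/7}\to0$ and $w_\eps=(9\eps/K)^{1/6}$, then $\Loss_\eps\sim Tw_\eps^2$ and $\rho^\eps\to\mathcal L(U_1)$.
\item If $K\eps^{5/7}\to\infty$ and $w_\eps=\big(\frac{9\pi}{4\sqrt2}\,\eps^2\big)^{1/7}$, then $\Loss_\eps\sim\frac76Tw_\eps^2$ and $\rho^\eps\to\mathcal L(U_1+U_2/\sqrt2)$.
\end{enumerate}
\end{theorem}

In particular, the exponent in the velocity condition of Theorem \ref{main} cannot be improved for $r=s=2$.

\section{The cell problem}\label{sec:cell}

\subsection{Approximation in discrete time}

To detect impulses we also need a version of $N_\theta$ under which small jumps are cheap. For $k\in(0,\infty)$ and $v\in V_\theta$ let
\[
N^k_\theta(v):=\inf_{v'\in V_\theta}\{N_\theta(v')+k|v-v'|\},\qquad N_\theta^\infty:=N_\theta .
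\]
The function $N_\theta^k$ is subadditive, $k$-Lipschitz and at most $N_\theta\wedge k|\cdot|$. It increases uniformly to $N_\theta$ as $k\to\infty$, because $N_\theta$ is H\"older continuous. Define $\omega^k_\theta$ like $\omega_\theta$ but with $N^k_\theta$, and put
\[
\Lambda_\delta^k(\theta):=\inf_\rho\Big\{\int Q_\theta\,d\rho+\delta^{-1}\omega_\theta^k(\delta,\rho)\Big\}\le\Lambda(\theta).
\]
Let $\mathcal T_\delta$ be the set of laws $\varpi$ of triples $(U,B,U')$ in $\R^d\times\R^m\times\R^d$ such that $U$ and $U'$ are bounded, centred and equal in law, and $B\sim\mathcal N(0,\delta I_m)$ is independent of $U$. We may truncate $U$ and $U'$ by the same map and then subtract their common mean. This shows that
\begin{equation}\label{triples}
\Lambda^k_\delta(\theta)=\inf_{\varpi\in\mathcal T_\delta}\mathcal E^k_\delta(\theta,\varpi),\qquad
\mathcal E^k_\delta(\theta,\varpi):=\E^\varpi\Big[Q_\theta(p_\theta U)+\delta^{-1}N^k_\theta\big(p_\theta(U'-U-\Sigma(\theta)B)\big)\Big].
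\end{equation}
The set $\mathcal T_\delta$ does not depend on $\theta$. Each $\mathcal E^k_\delta(\cdot,\varpi)$ is bounded and upper semi-continuous, and it is continuous for $k=\infty$. Hence $\Lambda_\delta^k$ is upper semi-continuous.

\begin{lemma}\label{celllemma}
\begin{enumerate}[label=(\roman*)]
\item $I_\theta(\rho)=\lim_{\delta\to0}\omega_\theta(\delta,\rho)/\delta$.
\item $\Lambda$ is bounded and Borel, the infimum in \eqref{cell} is attained, and $\Lambda^k_\delta(\theta)\to\Lambda(\theta)$ as $(\delta,k)\to(0,\infty)$.
\item Every minimiser satisfies $I_\theta(\rho)=\frac{2s}{4s-1}\Lambda(\theta)$. Moreover, $\Lambda(\theta)>0$ if and only if $p_\theta\Sigma(\theta)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit $\theta$. Transport costs for a subadditive function of the displacement satisfy the triangle inequality, and they do not increase under a common convolution. Passing from $\rho*\cG_{\delta+\delta'}$ to $\rho$ via $\rho*\cG_{\delta'}$ therefore shows that $\omega^k(\cdot,\rho)$ is subadditive. Since $\omega(\delta,\rho)\le C\delta^{1/(2s)}$, Fekete's lemma gives (i).

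For $\rho=\cG_1$, couple $\mathcal N(0,(1+\delta)I_m)$ and $\mathcal N(0,I_m)$ so that their common mass stays in place. This gives $\omega(\delta,\rho)\le C\delta$ for $\delta\le 1$, uniformly in $\theta$, so $\Lambda$ is bounded.

Let $\delta_n\to0$ and $k_n\to\infty$, and let $\rho_n$ be $1/n$-optimal for $\Lambda_{\delta_n}^{k_n}$. Pass to a subsequence along which these values tend to their lower limit. The second moments of $\rho_n$ are bounded, so we may assume that $\rho_n\to\rho$ in the $1$-Wasserstein distance. Fix $\delta>0$ and $k<\infty$, and let $\delta_n':=\lfloor\delta/\delta_n\rfloor\delta_n$. By subadditivity and the Lipschitz continuity of $N^k$, for large $n$,
\[
\frac{\omega^{k_n}(\delta_n,\rho_n)}{\delta_n}\ge\frac{\omega^k(\delta_n',\rho_n)}{\delta_n'}\to\frac{\omega^k(\delta,\rho)}{\delta}.
\]
Taking the supremum over $k$ and $\delta$ yields $\int Q\,d\rho+I(\rho)\le\liminf\Lambda^{k_n}_{\delta_n}\le\Lambda$. This proves (ii).

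Dilating $\rho$ by $\lambda>0$ multiplies $\int Q\,d\rho$ by $\lambda^2$ and $I(\rho)$ by $\lambda^{1/s-2}$. A minimiser thus satisfies $2\int Q\,d\rho=(2-1/s)I(\rho)$, which is the first claim in (iii). Finally, $\Lambda=0$ holds exactly when the Dirac mass at $0$ has zero holding cost, that is, when $p\Sigma=0$.
\end{proof}

\subsection{The explicit solution}

The next proof uses the quartic polynomial familiar from \cite{Dix,JS,ST}. The point is to compute its H\"older seminorm.

\begin{proof}[Proof of Theorem \ref{explicit}]
The last assertion follows from the others and Theorem \ref{main}(ii). The case $a=0$ is trivial, so let $a>0$ and $\alpha:=1/s$. Since $c(x,\cdot)$ is even, $\cC$ is symmetric, and $N$ is even by Proposition \ref{geo}(ii) and (iii). Identifying $ve$ with $v$, we have $Q(v)=v^2$ and $N(v)=\nu|v|^\alpha$.

Let $[\psi]$ denote the $\alpha$-H\"older seminorm. Kantorovich--Rubinstein duality gives
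\begin{equation}\label{KR}
\omega(\delta,\rho)=\sup_{[\psi]\le\nu}\int(\psi*\cG_\delta-\psi)\,d\rho .
\end{equation}
Put $\lambda:=(4-\alpha)w^2/3$, $v_1:=w(1-\beta)$ and $v_2:=w(1+\beta)$. Define
\[
\mathcal D_\pm\psi:=\frac{\psi(\pm v_2)-\psi(\pm v_1)}{(v_2-v_1)^\alpha}\quad\text{if }\alpha<1,\qquad
\mathcal D_\pm\psi:=\pm\psi'(\pm w)\quad\text{if }\alpha=1 .
\]

\textbf{Step 1. \emph{The candidate.}} The law $\rho^*$ of $w(U_1+\beta U_2)$ has density $1/(2w)$ on $[-v_1,v_1]$. For $\alpha<1$ the density decreases linearly to zero at $\pm v_2$. Integration by parts and the definition of $w$ give, for smooth $\psi$,
\[
\frac a2\int\psi''\,d\rho^*=\frac{w^2}{3\nu}\,(\mathcal D_+\psi+\mathcal D_-\psi).
\]
Apply this to $\psi*\cG_u$ and integrate over $u\in(0,\delta)$. By \eqref{KR}, $I(\rho^*)\le2w^2/3$. The variance of $\rho^*$ is $(2-\alpha)w^2/3$, so $\Lambda\le\lambda$.

\textbf{Step 2. \emph{Optimality.}} Let $\phi(v):=(\lambda v^2-v^4/6)/a$ for $v^2\le3\lambda$, extended by a constant. Then $\phi$ is even, non-decreasing in $|v|$ and of class $C^{1,1}$, and $\frac a2\phi''\ge\lambda-v^2$ almost everywhere. For $0\le v'<v\le\sqrt{3\lambda}$ put $A:=(v+v')^2$ and $D:=(v-v')^2$. Then
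\[
\frac{\phi(v)-\phi(v')}{(v-v')^\alpha}=\frac1{12a}\,A^{1/2}D^{(1-\alpha)/2}\,(12\lambda-A-D).
\]
By the weighted AM--GM inequality, the right-hand side is maximal over $A,D\ge0$ exactly at $A=4w^2$, $D=4w^2\beta^2$. The maximum is $\nu$. Hence $[\phi]=\nu$. For $\alpha<1$, the quotient $(\phi(v)-\phi(v'))/|v-v'|^\alpha$ equals $\nu$ only at $(v,v')=\pm(v_2,v_1)$. For $\alpha=1$, $|\phi'|$ equals $\nu$ only at $\pm w$.

We have $\phi*\cG_\delta-\phi\ge\delta(\lambda-v^2)-a\delta^2/2$. Hence \eqref{KR} gives, for all $\rho$, $\psi\in C_c^\infty$ and small $\eta\ge0$,
\begin{equation}\label{pert}
\frac{[\phi+\eta\psi]}{\nu}\,I(\rho)\ge\lambda-\int v^2\,d\rho+\eta\,\frac a2\int\psi''\,d\rho .
\end{equation}
For $\eta=0$ this shows that $\Lambda=\lambda$ and that $\rho^*$ is optimal.

\textbf{Step 3. \emph{Uniqueness.}} For $\alpha<1$, the H\"older quotients of $\phi$ and $\psi$ are continuous on $\R^2$ and vanish at infinity. For $\alpha=1$, the derivatives $\phi'$ and $\psi'$ are continuous with compact support. In both cases Step 2 gives $[\phi+\eta\psi]=\nu+\eta\max_\pm\mathcal D_\pm\psi+o(\eta)$.

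Let $\rho$ be a minimiser. Applying \eqref{pert} to $\pm\psi$ shows that $\int\psi''d\rho=0$ whenever $\mathcal D_+\psi=\mathcal D_-\psi=0$. So the distribution $\rho''$ is a linear combination of $\mathcal D_+$ and $\mathcal D_-$. Since $\rho$ is finite, it has a density that vanishes outside $[-v_2,v_2]$ and is constant on $(-v_1,v_1)$. For $\alpha<1$ this density is continuous and affine on the two remaining intervals. Thus $\rho=\rho^*$.
\end{proof}

\section{Equilibria with small costs}\label{sec:eq}

We first study a player who faces the frictionless flow $\mu^0$. Her excess cost is
\[
R_\eps(\xi):=\E\int_0^TF(\theta_t,X_t)\,dt+\eps\,\E[\Gamma_T].
\]
The following lemma separates the control from the noise.

\begin{lemma}\label{split}
Let $\zeta$ be a continuous path with total variation $\lambda$, and let $M$ be continuous with $M_0=0$. If $x'=x_0+M+\int\gamma(x')\,d\zeta$ and $x=x_0+\int\gamma(x)\,d\zeta$, then $\sup|x'-x-M|\le(e^{C\lambda}-1)\sup|M|$.
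\end{lemma}

\begin{proof}
The function $u:=|x'-x-M|$ satisfies $u\le C\int_0^\cdot(u+\sup|M|)\,d|\zeta|$. Apply Gronwall's lemma.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{lower}
Let $\xi^\eps\in\mathcal A_\infty$ satisfy $R_\eps(\xi^\eps)\le Ch^2$. Then $(\Pi^\eps)$ is tight and the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $\Pi^\eps\to\m(d\theta)\Pi_\theta(dz)$ along a sequence and $\rho_\theta:=p_\theta\#\Pi_\theta$, then along this sequence
\[
\liminf h^{-2}\,\E\int_0^TF(\theta_t,X_t)\,dt\ge\iint Q_\theta\,d\Pi_\theta\,d\m,\qquad
\liminf h^{-2}\eps\,\E[\Gamma_T]\ge\int I_\theta(\rho_\theta)\,d\m .
\]
\item If $s\ge2$, then
\[
\lim_{\eta\to0}\ \liminf_{\delta\to0}\ \liminf_{\eps\to0}\ h^{-2}\Big(\E\int_0^TF(\theta_t,X_t)\,dt+\Imp_\eps(\delta,\eta)\Big)\ge\bar\Lambda .
\]
\end{enumerate}
In particular, $\liminf h^{-2}\inf_{\mathcal A_\infty}R_\eps\ge\bar\Lambda$.
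\end{proposition}

\begin{proof}
By (B2), $\E\int_0^T|Z_t|^2dt\le C$, which gives tightness. The non-negative functions $h^{-2}F(\theta,x^*(\theta)+hz)$ converge locally uniformly to $Q_\theta(z)$. This gives the first inequality in (i).

\textbf{Step 1. \emph{A random window.}} Fix $\delta>0$ and put $\tau:=\delta h^2$. Let $\mathbf t$ be uniform on $[0,T-\tau]$ and independent of everything else. Consider
\begin{equation}\label{tuple}
\big(\theta_{\mathbf t},\,Z_{\mathbf t},\,Z_{\mathbf t+\tau},\,B^\eps,\,\ell^\eps\big),\qquad
B^\eps:=\frac{W_{\mathbf t+\tau}-W_{\mathbf t}}{h},\quad
\ell^\eps:=\frac{\Gamma_{\mathbf t+\tau}-\Gamma_{\mathbf t}}{h^{1/s}} .
\end{equation}
Since $\eps=h^{4-1/s}$,
\begin{equation}\label{ell}
(T-\tau)\,\E[\ell^\eps]\le\delta\,h^{-2}\eps\,\E[\Gamma_T]\le C\delta .
\end{equation}
So any subsequence has a further subsequence along which \eqref{tuple} converges in law to some $(\theta,Z,Z',B,\ell)$. Both $(\theta,Z)$ and $(\theta,Z')$ have the law $T^{-1}\lim\Pi^\eps$. The variable $B\sim\mathcal N(0,\delta I_m)$ is independent of $(\theta,Z)$. We claim that
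\begin{equation}\label{key}
\ell\ge N_\theta(v)\quad\text{a.s.},\qquad\text{where }v:=p_\theta\big(Z'-Z-\Sigma(\theta)B\big).
\end{equation}

\textbf{Step 2. \emph{Removing the noise.}} Let $x'$ be the endpoint of the solution of $dx=\gamma(x)\,d\bar\xi$ on $[\iota_{\mathbf t},\iota_{\mathbf t+\tau}]$ that starts at $X_{\mathbf t}$. The variation of $\bar\xi$ on this interval is at most $Ch^{1/s}\ell^\eps$, which tends to zero in probability. The oscillation of $M$ on $[\mathbf t,\mathbf t+\tau]$ is $O(h)$ in $L^2$. By Lemma \ref{split},
\[
x'=X_{\mathbf t+\tau}-(M_{\mathbf t+\tau}-M_{\mathbf t})+o_\P(h).
\]
On this interval both $x$ and $\bar X$ stay within $o_\P(1)$ of the bounded variable $S_{\mathbf t}$. By (A2),
\[
h^{-1/s}\,\cC(X_{\mathbf t},x')\le(1+o_\P(1))\,\ell^\eps .
\]
The process $M-S$ has bounded drift and volatility $\Sigma(\theta_t)+O(h|Z_t|)$. By It\^o's isometry, its increment over the window is $h\,\Sigma(\theta_{\mathbf t})B^\eps+o_\P(h)$. Hence
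\[
\frac{x'-X_{\mathbf t}}{h}=Z_{\mathbf t+\tau}-Z_{\mathbf t}-\Sigma(\theta_{\mathbf t})B^\eps+o_\P(1),\qquad X_{\mathbf t}=x^*(\theta_{\mathbf t})+o_\P(1).
\]
By Skorokhod's representation theorem we may assume that all these convergences hold almost surely. Proposition \ref{geo}(ii) and \eqref{Nbounds} then give \eqref{key}.

\textbf{Step 3. \emph{The control cost.}} Given $\theta$, both $p_\theta Z$ and $p_\theta Z'$ have law $\rho_\theta$, and $B$ is independent of the former. So \eqref{key} gives $\E[\ell\mid\theta]\ge\omega_\theta(\delta,\rho_\theta)$. The right-hand side is measurable, as $\omega$ is lower semi-continuous in $(\theta,\rho)$. By \eqref{ell} and Fatou's lemma,
\[
\liminf h^{-2}\eps\,\E[\Gamma_T]\ge\int\delta^{-1}\omega_\theta(\delta,\rho_\theta)\,d\m .
\]
Letting $\delta\to0$ completes the proof of (i). The final assertion follows from (i), because $Q_\theta(z)\ge Q_\theta(p_\theta z)$.

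\textbf{Step 4. \emph{Impulses.}} Fix $\delta$ and $\eta$, and start from a sequence that attains the innermost lower limit in (ii). By lower semi-continuity, this limit is at least
\[
T\,\E\big[Q_\theta(Z)+\delta^{-1}\ell\,\mathbf 1_{\{|Z'-Z|>\eta\}}\big].
\]
Fix $k<\infty$. If $|Z'-Z|\le\eta$ and $|B|\le\eta$, then $|v|\le C\eta$, so that $N^k_\theta(v)\le k|v|\le Ck\eta^{1-1/s}\ell$ by \eqref{Nbounds} and \eqref{key}. If $|Z'-Z|\le\eta<|B|$, then $N_\theta^k(v)\le Ck|B|$. Therefore
\[
\ell\,\mathbf 1_{\{|Z'-Z|>\eta\}}\ge N^k_\theta(v)-Ck\eta^{1-1/s}\ell-Ck|B|\mathbf 1_{\{|B|>\eta\}} .
\]
Since $\E[\ell]\le C\delta$, the innermost lower limit is at least
\[
\int\Lambda^k_\delta\,d\m-Ck\eta^{1-1/s}-Ck\delta^{-1}\E\big[|B|\mathbf 1_{\{|B|>\eta\}}\big].
\]
Let $\delta\to0$, then $\eta\to0$, then $k\to\infty$, and use Lemma \ref{celllemma}(ii).
\end{proof}

\subsection{From a single player to equilibria}

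The lower bound is attained by controls whose effect on the mean field is of smaller order than $h$. They are constructed in Appendix \ref{app:upper}.

\begin{proposition}\label{upper}
If $K_\eps h^{4-3/r}\to\infty$, there are controls $\hat\xi^\eps\in\mathcal A_{K_\eps}$ with states $\hat X$, and functions $\eta_\eps$ with $\|\eta_\eps\|_{L^2(0,T)}=o(h)$, such that
\[
\limsup h^{-2}R_\eps(\hat\xi^\eps)\le\bar\Lambda,\qquad
\big|\E[g(\hat X_t,Y_t)-g(S_t,Y_t)]\big|\le\eta_\eps(t)\,\|g\|_*
\]
for all $t$ and all $g$ with $\|g\|_*<\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
For a flow $\mu$ let $g_t:=f(t,\mu_t,\cdot)-f(t,\mu^0_t,\cdot)$ and $A(\mu)^2:=\int_0^T\|g_t\|_*^2\,dt$. Every control satisfies
\begin{equation}\label{decomp}
J_\eps(\mu,\xi)-\E\int_0^Tf(t,\mu_t,S_t,Y_t)\,dt=R_\eps(\xi)+D(\mu,\xi),
\end{equation}
where, by (B2),
\begin{equation}\label{cross}
D(\mu,\xi):=\E\int_0^T\big(g_t(X_t,Y_t)-g_t(S_t,Y_t)\big)\,dt,\qquad|D(\mu,\xi)|\le CA(\mu)\sqrt{R_\eps(\xi)} .
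\end{equation}
If $\mu$ is the flow of $\xi$, then $A(\mu)^2\le CD(\mu,\xi)<\infty$ by (B1) and (B3). Proposition \ref{upper} gives $|D(\mu,\hat\xi^\eps)|\le o(h)A(\mu)$, uniformly in $\mu$.

\textbf{Step 1. \emph{Existence.}} The last two bounds show that the flow $\hat\mu^\eps$ of $\hat\xi^\eps$ satisfies $A(\hat\mu^\eps)=o(h)$. By \eqref{cross}, $|D(\hat\mu^\eps,\xi)|\le o(1)(R_\eps(\xi)+h^2)$ uniformly in $\xi$. By Proposition \ref{lower}, the right-hand side of \eqref{decomp} for $\mu=\hat\mu^\eps$ is at least $(\bar\Lambda-o(1))h^2$, uniformly in $\xi$. For $\xi=\hat\xi^\eps$ it is at most $(\bar\Lambda+o(1))h^2$. So $(\hat\xi^\eps)$ is an asymptotic equilibrium.

\textbf{Step 2. \emph{The loss.}} Let $(\xi^\eps)$ be any asymptotic equilibrium, with flows $\mu^\eps$, and put $A_\eps:=A(\mu^\eps)$. As in the uniqueness argument of Lasry and Lions \cite{LL}, we compare $\xi^\eps$ with $\hat\xi^\eps$ and use monotonicity. This gives
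\[
R_\eps(\xi^\eps)+C^{-1}A_\eps^2\le R_\eps(\hat\xi^\eps)+o(h)A_\eps+o(h^2).
\]
Young's inequality and Propositions \ref{lower} and \ref{upper} yield
\begin{equation}\label{conv}
h^{-2}R_\eps(\xi^\eps)\to\bar\Lambda,\qquad A_\eps=o(h).
\end{equation}
By (B2), for all $x$,
\[
f(t,\mu^\eps_t,x,Y_t)-f(t,\mu^\eps_t,S_t,Y_t)\ge C^{-1}|x-S_t|^2-\|g_t\|_*|x-S_t|\ge-C\|g_t\|_*^2 .
\]
With \eqref{decomp} and \eqref{cross} we get $|\Loss_\eps-R_\eps(\xi^\eps)|\le C(A_\eps h+A_\eps^2)=o(h^2)$.

\textbf{Step 3. \emph{The limit law.}} Let $\m(d\theta)\Pi_\theta(dz)$ be an accumulation point of $\Pi^\eps$. Since $Q_\theta(z)=Q_\theta(p_\theta z)+Q_\theta(z-p_\theta z)$, Proposition \ref{lower}(i) and \eqref{conv} give
\[
\bar\Lambda\ge\int\Big(\int Q_\theta(z-p_\theta z)\,\Pi_\theta(dz)+\int Q_\theta\,d\rho_\theta+I_\theta(\rho_\theta)\Big)\,d\m .
\]
Hence $\Pi_\theta=\rho_\theta$ is a minimiser for $\m$-a.e.\ $\theta$, which is (ii). It also follows that both inequalities in Proposition \ref{lower}(i) hold with equality and with limits. By Lemma \ref{celllemma}(iii), $h^{-2}\eps\,\E[\Gamma_T]\to\frac{2s}{4s-1}\bar\Lambda$, which completes (i). The rescaled running cost then tends to $\frac{2s-1}{4s-1}\bar\Lambda$, and (iii) follows from Proposition \ref{lower}(ii).
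\end{proof}

\section{The bounded velocity case}\label{sec:K}

This section contains the proof of Theorem \ref{phases}. The game \eqref{brockett} satisfies our assumptions with $x^*=0$, $F=|x|^2$, $r=s=2$ and $V=\R e_3$. Along a closed loop, $\frac12\int H\times dH$ is the enclosed signed area. The isoperimetric inequality gives $\cC(0,ve_3)=\sqrt{4\pi|v|}$, and this equals $N(ve_3)$ by Proposition \ref{geo}(ii)--(iv). Case (III) now follows from Theorems \ref{main} and \ref{explicit}, with $a=1$ and $\nu=2\sqrt\pi$.

Given any control, multiply its components by independent fair signs $\mathsf s_1,\mathsf s_2$, and multiply the components of $W$ and $X$ by $\mathsf s_1,\mathsf s_2,\mathsf s_1\mathsf s_2$. The new control has the same value of $R_\eps$ and a centred state. An exact equilibrium $\xi$ therefore satisfies
\[
R_\eps(\xi)+\kappa\int_0^T|\E[X_t]|^2dt\le\inf_{\mathcal A_K}R_\eps .
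\]
So $\xi$ minimises $R_\eps$, the interaction term vanishes, and $\Loss_\eps=R_\eps(\xi)$.

For the rest of this section we redefine
\[
h:=K^{-1/2}\ \text{ in case (I)},\qquad h:=(\eps/K)^{1/6}\ \text{ in case (II)},\qquad Z:=X^3/h .
\]
We put $\lambda_{\rm I}:=2$ and $\lambda_{\rm II}:=3^{2/3}$, and write $\lambda_\bullet$ for the value in the case at hand. The next two lemmas complete the proof.

\begin{lemma}
In cases (I) and (II), any controls $\xi^\eps\in\mathcal A_K$ satisfy $\liminf R_\eps(\xi^\eps)/(Th^2)\ge\lambda_\bullet$. If $R_\eps(\xi^\eps)/(Th^2)\to\lambda_\bullet$, then the time-averaged law of $Z$ converges to $\mathcal N(0,1)$ in case (I), and to the uniform law on $[-3^{1/3},3^{1/3}]$ in case (II).
\end{lemma}

\begin{proof}
Write $\langle\cdot\rangle:=\frac1T\E\int_0^T\cdot\,dt$, $u:=\dot\xi$ and $q:=\frac h2H\times u$. In case (I), $|H|^2\ge4h^2q^2$. In case (II),
\[
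|H|^2+\eps|u|\ge(|H|^2/K+\eps)|u|\ge2h^3|H||u|\ge4h^2|q| .
\]
Thus $R_\eps/(Th^2)$ is at least $\langle Z^2+4q^2\rangle$ in case (I) and at least $\langle Z^2+4|q|\rangle$ in case (II).

Take a sequence along which $R_\eps/h^2$ is bounded. We may assume that the time-averaged law of $Z$ converges to some $\rho$, and that $\langle4q^2\rangle$, respectively $\langle|q|\rangle$, converges to some $J$. For $\chi\in C_c^\infty$, It\^o's formula for a primitive of $\chi$ gives $\langle\frac12\chi'(Z)+q\chi(Z)\rangle=O(h^2)$.

In case (I) we obtain $|\int\chi'd\rho|\le\sqrt J\,\|\chi\|_{L^2(\rho)}$. By truncation this extends to $z+\chi(z)$. Hence $J\int z^2d\rho\ge1$ and $\int z^2d\rho+J\ge2$. In the case of equality, $J=\int z^2d\rho=1$, and the first variation at $\chi=0$ gives $\int\chi'd\rho=\int z\chi\,d\rho$. This identity characterises $\mathcal N(0,1)$.

In case (II) we obtain $|\int\chi'd\rho|\le2J\sup|\chi|$. So $\rho$ has a density of total variation at most $2J$, which is therefore bounded by $J$. It follows that $\int z^2d\rho\ge1/(12J^2)$, with equality only for the centred uniform law with density $J$. Finally, $1/(12J^2)+4J\ge3^{2/3}$, with equality only if $1/(2J)=3^{1/3}$.
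\end{proof}

\begin{lemma}
In cases (I) and (II), $\limsup\,\inf_{\mathcal A_K}R_\eps/(Th^2)\le\lambda_\bullet$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and an odd Lipschitz function $\psi$ that equals a negative constant near $+\infty$. Let $\rho_\psi$ be the law with density proportional to $\exp(2\int_0^z\psi)$. Define the radius
\[
\ell(z):=2(|\psi(z)|+\eta)h\ \text{ in case (I)},\qquad\ell(z):=\sqrt{\eps K}\ \text{ in case (II)},
\]
and put $\bar\ell:=h+\sup\ell$ and $L:=\log(1/h)$. In both cases $\bar\ell\to0$ and $\eps\bar\ell+\bar\ell^3/K=o(h^4)$. In case (II) this uses $\ell/h=(\eps K^2)^{1/3}\to\infty$ and $\eps\ell/h^4=(\eps^5K^7)^{1/6}\to0$. Choose $\delta=\delta_\eps\to0$ so slowly that
\begin{equation}\label{slow}
\eps\bar\ell+\bar\ell^3/K=o(\delta h^4),\qquad\bar\ell+hL=o(\delta).
\end{equation}

Put $\tau:=\delta h^2$, $t_j:=j\tau$ and $Z_j:=Z_{t_j}$. On $[t_j,t_{j+1}]$ let $d\xi=dx$, where the planar path $x$ moves at speed $K$ as follows. It runs straight from $H_{t_j}$ to $0$, and radially out to the circle of radius $\ell(Z_j)$. It follows this circle until it has swept the signed area $\delta h\psi(Z_j)$. It then returns radially to $0$ and rests. If $|H_{t_j}|>hL$, we stop controlling for good.

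The path fits into the window. Indeed, the available length is $K\tau\ge\delta$, and the radial parts have length $o(\delta)$. The arc has length $2\delta h|\psi|/\ell$. This is the fraction $|\psi|/(|\psi|+\eta)$ of $K\tau$ in case (I), and the fraction $2|\psi|(\eps K^2)^{-2/3}$ in case (II).

Consequently $H_{t_{j+1}}$ equals the increment of $(W^1,W^2)$ over the window. The probability of ever stopping is thus smaller than any power of $h$, and by the Cauchy--Schwarz inequality this event contributes $o(h^2)$ to $R_\eps$. Before stopping, integration by parts gives
\[
Z_{j+1}=Z_j+\delta\psi(Z_j)+\frac1h\int_{t_j}^{t_{j+1}}\Big(dW^3_t+\frac12x_t\times d(W^1_t,W^2_t)\Big).
\]
After stopping, we continue the sequence $(Z_j)$ by this recursion with $x=0$. The last term is conditionally centred Gaussian with variance $\delta(1+o(1))$, uniformly in $j$ and in the sample point. For small $c_1,c_2>0$,
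\[
\E[\cosh(c_1Z_{j+1})]\le(1-c_2\delta)\,\E[\cosh(c_1Z_j)]+C\delta ,
\]
so the $Z_j$ have uniformly bounded exponential moments. Telescoping $\E[\varphi(Z_j)]$ for $\varphi\in C_c^\infty$ shows that every limit $\rho$ of their averaged laws satisfies $\int(\frac12\varphi''+\psi\varphi')\,d\rho=0$. Hence $\rho=\rho_\psi$.

Within a window, $X^3_t-X^3_{t_j}$ and $H_t-x_t$ are $O(\sqrt\delta\,h)$ in $L^2$. It remains to evaluate $\int|x|^2dt+\eps\int|dx|$ over a window. The radial parts contribute $o(h^2\tau)$ in expectation, by \eqref{slow}. In case (I) the arc contributes at most
\[
(\ell^2+\eps K)\tau=h^2\tau\big(4(|\psi|+\eta)^2+o(1)\big).
\]
In case (II) it contributes $(\ell^2/K+\eps)\,2\delta h|\psi|/\ell=4h^2\tau|\psi|$. So $\limsup R_\eps/(Th^2)$ is at most
\[
\int\big(z^2+4(|\psi|+\eta)^2\big)\,d\rho_\psi\ \text{ in case (I)},\qquad\int\big(z^2+4|\psi|\big)\,d\rho_\psi\ \text{ in case (II)}.
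\]
In case (I), let $\eta\to0$ and let $\psi$ be $-z/2$ truncated at $\pm k$. The bound tends to $2$ as $k\to\infty$. In case (II), take $\psi(z)=-k\operatorname{sgn}(z)\min\{k(|z|-w)^+,1\}$ with $w=3^{1/3}$. Then $\int|\psi|\,d\rho_\psi$ equals the density of $\rho_\psi$ at $0$. The bound tends to $w^2/3+2/w=3^{2/3}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumptions \ref{A}--\ref{C}, the depth of the noise in the bracket flag determines the order of the loss and the share of it that is paid in control costs. As soon as brackets are needed, the paths of the jumps decide the leading order of the game, and equilibria become impulsive.

Several questions remain. We have not proved uniqueness in the cell problem beyond Theorem \ref{explicit}. The loss is measured at the equilibrium flow, and an expansion of total welfare would require the shift of that flow to order $h^2$. Our transfer from one player to equilibria uses monotonicity, and with strategic complementarities the players might synchronise their impulses. Finally, Theorem \ref{phases} treats one system and leaves out the two critical velocities.

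\appendix

\section{Proof of Proposition \ref{geo}}\label{app:geo}

The statement is local. Near a point of $O$, choose brackets $E_1,\dots,E_d$ of lengths $d_1,\dots,d_d\le r$ such that, for each $j$, those with $d_i\le j$ form a frame of $\Delta^j$. Put
\[
\Phi_x(q):=\exp\Big(\sum_iq_iE_i\Big)(x),\qquad\lambda\odot q:=(\lambda^{d_i}q_i)_i,\qquad\|q\|:=\sum_i|q_i|^{1/d_i}.
\]
Then $\Phi_x$ is a local diffeomorphism that depends smoothly on $x$, and
\begin{equation}\label{Phi}
\Phi_x(q)=x+\sum_iq_iE_i(x)+O(|q|^2).
\end{equation}
We use two known facts.
\begin{enumerate}[label=(F\arabic*)]
\item The coordinates $q$ are privileged at $x$; see \cite{Bel} and \cite[Section 3 and Appendix B.2]{Jea}. Together with the smooth dependence on $x$, this means that the pull-backs of $\lambda\gamma_i$ under $q\mapsto\Phi_x(\lambda\odot q)$ converge in $C^1_{\rm loc}$ as $(x,\lambda)\to(\bar x,0)$. The limits $\hat\gamma_i^{\bar x}$ are bracket generating polynomial fields in triangular form.
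\item If smooth fields converge in $C^1_{\rm loc}$ to a bracket generating family, then their sub-Riemannian distances converge uniformly near each point, and the limit distance is continuous \cite[Theorem 1.4]{ALN}. In particular, two sequences with the same limit can be joined along the approximating fields by paths whose length tends to zero.
\end{enumerate}

\begin{proof}
Let $\hat\cC_{\bar x}(q)$ be the minimal cost of going from $0$ to $q$ along $\hat\gamma^{\bar x}$ with the frozen cost $c(\bar x,\cdot)$. It is continuous in $q$ by (F2) and (A2). We claim that
\begin{equation}\label{blowup}
\lambda^{-1}\cC\big(x,\Phi_x(\lambda\odot q)\big)\to\hat\cC_{\bar x}(\bar q)\qquad\text{as }(x,\lambda,q)\to(\bar x,0,\bar q).
\end{equation}
For the upper bound, let $\zeta$ be nearly optimal for $\hat\cC_{\bar x}(\bar q)$ and apply $\lambda\zeta$ from $x$. In the rescaled coordinates the endpoint tends to $\bar q$ by (F1). By (F2) it can be joined to $q$ at a cost $o(\lambda)$.

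For the lower bound, write nearly optimal controls as $\lambda\zeta$. By the upper bound, the $\zeta$ have bounded variation. Their trajectories for $\hat\gamma^{\bar x}$ stay in a compact set, by the triangular form. By (F1) and Gronwall's lemma, these trajectories end at $\bar q+o(1)$. In both directions, freezing $c$ changes the cost by a factor $1+o(1)$. This proves \eqref{blowup}.

By \eqref{blowup}, $\hat\cC_x(q)$ is jointly continuous and $\hat\cC_x(\lambda\odot q)=\lambda\hat\cC_x(q)$. It is positive for $q\neq0$. Since $\{\|q\|=1\}$ is compact, we obtain, locally uniformly in $x$,
\begin{equation}\label{ballbox}
C^{-1}\|q\|\le\hat\cC_x(q)\le C\|q\|,\qquad\cC(x,\Phi_x(q))=(1+o(1))\,\hat\cC_x(q)\quad\text{as }q\to0 .
\end{equation}
This gives (iv). For $z=\sum_iz_iE_i(x)\in\Delta^s(x)$ define
\[
N_x(z):=\min\big\{\hat\cC_x(q):\ q_i=0\text{ if }d_i<s,\ \ q_i=z_i\text{ if }d_i=s\big\}.
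\]
By \eqref{ballbox}, the minimum is attained and $N$ is continuous, homogeneous and comparable to $\operatorname{dist}(z,\Delta^{s-1}(x))^{1/s}$.

For (ii), put $\lambda_n:=h_n^{1/s}$ and write $x_n+h_nz_n=\Phi_{x_n}(\lambda_n\odot q^n)$ and $z=\sum_iz_iE_i(x)$. By \eqref{Phi}, $\lambda_n^{d_i-s}q_i^n\to z_i$. Along a subsequence that attains $\ell$, the $q^n$ are bounded by \eqref{ballbox}, and we may assume that they converge to some $q$. Then $z_i=0$ for $d_i>s$, $q_i=z_i$ for $d_i=s$, and $q_i=0$ for $d_i<s$. By \eqref{blowup}, $\ell=\hat\cC_x(q)\ge N_x(z)$.

For (iii), let $q^*$ attain $N_x(z)$, so that $|q_i^*|\le C|z|^{d_i/s}$. Define $q$ by $q_i:=z_i$ for $d_i<s$ and $q_i:=q_i^*$ otherwise. By \eqref{Phi}, $x':=\Phi_x(q)=x+z+O(|z|^{1+1/s})$. After dilation by $|z|^{-1/s}$, the points $q$ and $q^*$ are bounded and differ by $O(|z|^{1/s})$. Uniform continuity and \eqref{ballbox} give $\cC(x,x')=N_x(z)+o(|z|^{1/s})$.

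For subadditivity, let $z,z'\in\Delta^s(x)$. Apply (iii) to $h_nz$ at $x$, and then at the endpoint $x'$ to the orthogonal projection of $h_nz'$ onto $\Delta^s(x')$. This leads from $x$ to $x+h_n(z+z'+o(1))$ at a cost of at most $h_n^{1/s}(N_x(z)+N_x(z')+o(1))$. Now use (ii). Since (ii) and (iii) determine $N$, the local definitions agree.
\end{proof}

\section{Proof of Proposition \ref{upper}}\label{app:upper}

The player follows an auxiliary stationary Markov chain by means of cheap loops. These loops leave small errors, possibly in directions outside $\Delta^s$. She removes the errors by rare, more expensive corrections.

\begin{proof}
Put $K:=K_\eps\wedge h^{-4}$. Then $Kh^{4-3/r}\to\infty$, and $K\ge h^{-5/2}$ for small $\eps$ because $r\ge2$. Fix $\delta\in(0,1)$. By a diagonal argument it suffices to construct controls with
\begin{equation}\label{goal}
\limsup h^{-2}R_\eps\le\bar\Lambda+C_0\sqrt\delta,\qquad\limsup h^{-1}\|\eta_\eps\|_{L^2}\le C_0\sqrt\delta .
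\end{equation}
Constants $C_0$ do not depend on $\delta$, while constants $C$ may.

\textbf{Step 1. \emph{The auxiliary chain.}} An infimum of continuous functions of $\theta$ is the infimum of a countable subfamily. By \eqref{triples} and dominated convergence, there are finitely many $\varpi_i\in\mathcal T_\delta$ such that the bounded continuous function $\mathcal E:=\min_i\mathcal E^\infty_\delta(\cdot,\varpi_i)$ satisfies $\int\mathcal E\,d\m\le\bar\Lambda+\delta$. Set
\[
\tau:=\delta h^2,\quad t_j:=j\tau,\quad B_j:=\frac{W_{t_{j+1}}-W_{t_j}}{h},\quad L:=\log(1/h),\quad n:=\big\lceil h^{\frac1{2r}-\frac1s}\big\rceil .
\]
Then $n\to\infty$ and $n\tau\to0$. Divide the indices $j\ge1$ into consecutive blocks of length $n$. Let $j_*$ be the first index of the block containing $j$. We write $\theta_*,p_*,\Sigma_*,S_*,Y_*$ for the values at time $t_{j_*}$.

In each block, let $\varpi$ be the first $\varpi_i$ that attains $\mathcal E(\theta_*)$. Using independent randomisation, draw $U_{j_*}$ from the first marginal of $\varpi$. Within the block, draw $U_{j+1}$ from the $\varpi$-conditional law of $U'$ given $(U,B)=(U_j,B_j)$. The $U_j$ are bounded and $\mathcal F_{t_j}$-measurable. Given $\theta_*$, they are centred, and $(U_j,B_j,U_{j+1})$ has law $\varpi$ whenever $j$ and $j+1$ lie in the block. Put $\hat Z_j:=p_{\theta_{t_j}}U_j\in\Delta^s(S_{t_j})$.

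\textbf{Step 2. \emph{The control.}} We use two kinds of control paths, described by the trajectory of $dx=\gamma(x)\,d\zeta$ from a point $x$.
\begin{itemize}
\item A \emph{correction} by $z\in\R^d$ ends within $h^2$ of $x+z$ and costs less than $\cC(x,x+z)+h^2$.
\item A \emph{cheap move} by a small $z\in\Delta^s(x)$ satisfies the two bounds of Proposition \ref{geo}(iii) up to an additional $h^2$.
\end{itemize}
Both exist, the first by the Chow--Rashevsky theorem. To choose them measurably, take the first suitable element of a countable dense subset of $W^{1,1}([0,1];\R^l)$.

Let $P_x$ be the Euclidean projection onto $\Delta^s(x)$, which is smooth on $O$. Put
\[
G_j(t):=(M_t-M_{t_j})-(S_t-S_{t_j}),\qquad G_j:=G_j(t_{j+1}).
\]
At time $t_j$ the player chooses a move from $X_{t_j}$, executes its control path at speed $K$, and waits until $t_{j+1}$. The moves are
\[
\begin{array}{lll}
j=0:&\text{a correction by}&z_0:=S_0-x_0,\\
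j=j_*:&\text{a correction by}&z_j:=S_{t_j}+h\hat Z_j-X_{t_j},\\
\text{otherwise}:&\text{a cheap move by}&z_j:=P_{X_{t_j}}\big(h\hat Z_j-h\hat Z_{j-1}-G_{j-1}\big).
\end{array}
\]
She stops controlling for good at the first time $\varsigma$ at which, in some window $[t_j,t_{j+1}]$, one of the following inequalities fails:
\begin{equation}\label{good}
|M_t-M_{t_j}|+|S_t-S_{t_j}|<hL,\qquad\text{and, for }j\ge1,\qquad|(I-P_{S_{t_j}})G_j(t)|<h^2L^2 .
\end{equation}

\textbf{Step 3. \emph{The accumulated error.}} All bounds in this step refer to times up to $\varsigma$ and to small $\eps$. Let $\lambda_j$ be the length of move $j$. We show by induction that $|X_{t_j}-S_{t_j}|+|z_j|\le ChL$ for $j\ge1$. In particular $\lambda_j\le C$, so each move takes a time of at most $C/K<\tau$.

After move $j$ is completed, $X_t=X_{t_j}+z_j+\chi_j+M_t-M_{t_j}$ until $t_{j+1}$, with an error $\chi_j$ that does not depend on $t$. Lemma \ref{split} gives $|\chi_0|\le ChL$, which starts the induction. For $j\ge1$, Lemma \ref{split} and Proposition \ref{geo} give
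\[
\begin{array}{lll}
\lambda_j\le C(|z_j|^{1/r}+h^2),&|\chi_j|\le C(hL)^{1+1/r}&\text{for a correction},\\
\lambda_j\le C(|z_j|^{1/s}+h^2),&|\chi_j|\le C(hL)^{1+1/s}&\text{for a cheap move}.
\end{array}
\]
During the waiting time of window $j\ge1$,
\begin{equation}\label{wait}
X_t-S_t=h\hat Z_j+G_j(t)+e_j ,
\end{equation}
where $e_{j_*}=\chi_{j_*}$ and otherwise
\[
e_j=e_{j-1}+\chi_j-(I-P_{X_{t_j}})\big(h\hat Z_j-h\hat Z_{j-1}-G_{j-1}\big).
\]
The points $S_{t_{j-1}}$ and $S_{t_j}$ lie within $ChL$ of $X_{t_j}$. By \eqref{good} and $\hat Z_i\in\Delta^s(S_{t_i})$, the last term is $O(h^2L^2)$. Summing over a block gives
\begin{equation}\label{err}
|e_j|\le C(hL)^{1+1/r}+Cn(hL)^{1+1/s}\le Ch^{1+\frac1{2r}}L^2\le h .
\end{equation}
By \eqref{wait}, $|X_{t_{j+1}}-S_{t_{j+1}}|+|z_{j+1}|\le C(h+|G_j|)$, where $C$ depends only on the bound for the $\hat Z_i$. This closes the induction. It also shows that $z_j/h$ has bounded moments of every order for $j\ge2$.

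In window $j\ge1$ we have $|X_t-S_t|\le C(hL+\lambda_j)$ during the move and $|X_t-S_t|\le ChL$ afterwards. Hence
\begin{equation}\label{qv}
\int_{t_j\wedge\varsigma}^{t_{j+1}\wedge\varsigma}|X_t-S_t|^2dt\le C\big(h^2L^2\tau+\lambda_j^3/K\big)\le Ch^4L^2 .
\end{equation}
The columns of $\Sigma(\theta_t)$ lie in $\Delta^s(S_t)$. So the volatility of $(I-P_{S_{t_j}})G_j(\cdot)$ is at most $C(|S_t-S_{t_j}|+|X_t-S_t|)$, and its quadratic variation up to $\varsigma$ is at most $Ch^4L^2$. The coefficients of $M$ and $S$ are bounded. The exponential martingale inequality now gives
\[
\P(\varsigma\le T)\le C\tau^{-1}e^{-L^2/C},
\]
which is smaller than any power of $h$. Since $X_\varsigma$ is bounded and $X$ is uncontrolled afterwards, times after $\varsigma$ are negligible in what follows.

\textbf{Step 4. \emph{The costs.}} Let $\tilde Z_t:=p_*U_j$ on $[t_j,t_{j+1})$ for $j\ge1$, and $\tilde Z:=0$ on $[0,t_1)$. We claim that
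\begin{equation}\label{L2}
\limsup\E\int_0^T|Z_t-\tilde Z_t|^2dt\le C_0\delta .
\end{equation}
The first two windows contribute $O(h^{-2}/K+\tau L^2)=o(1)$. For $j\ge2$ we have $\E[\lambda_j^3]\le Ch^{3/r}$. So the execution times of these moves contribute at most
\[
\frac{C}{K\tau}\big(h^{3/r-2}+L^2\big)\to0 .
\]
During the waiting times we use \eqref{wait}, \eqref{err}, the bound $\E|G_j(t)|^2\le C_0\delta h^2$ and the continuity of $p$. This proves \eqref{L2}.

By Step 1, $\limsup\E\int_0^T|\tilde Z_t|^2dt\le C_0\int\mathcal E\,d\m\le C_0$. The Hessian of $F$ is bounded and continuous, and $\tilde Z$ is bounded. So \eqref{L2} gives
\begin{equation}\label{run}
h^{-2}\,\E\int_0^TF(\theta_t,X_t)\,dt\le\sum_{j\ge1}\tau\,\E\big[Q_{\theta_*}(p_*U_j)\big]+C_0\sqrt\delta+o(1).
\end{equation}
Here and below, sums run over $t_j<T$.

We turn to the control cost. The state stays within $ChL$ of the noise-free trajectory of each move, so the noise changes the cost of a move by a factor $1+o(1)$. Note that $h^{-2}\eps=\tau\delta^{-1}h^{-1/s}$. The initial move contributes $O(\eps h^{-2})=o(1)$ to $h^{-2}\eps\,\E[\Gamma_T]$. The other corrections contribute at most $Cn^{-1}h^{-1/s}(hL)^{1/r}=o(1)$.

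For the cheap moves, \eqref{qv} and the continuity of $p$ and $\Sigma$ give
\[
\frac{z_j}{h}-\big(p_*U_j-p_*U_{j-1}-\Sigma_*B_{j-1}\big)\to0,\qquad X_{t_j}-S_*\to0
\]
in $L^2$ on $\{t_j<\varsigma\}$, uniformly in $j$. By the continuity of $N$, the moment bounds for $z_j/h$ and \eqref{Nbounds},
\[
h^{-2}\eps\,\E[\Gamma_T]\le\sum_{j\ge1,\ j\ne j_*}\frac\tau\delta\,\E\Big[N_{\theta_*}\big(p_*(U_j-U_{j-1}-\Sigma_*B_{j-1})\big)\Big]+o(1).
\]
Add this to \eqref{run} and condition on $\theta_*$. We obtain
\[
h^{-2}R_\eps\le\sum_{j\ge1}\tau\,\E[\mathcal E(\theta_*)]+C_0\sqrt\delta+o(1).
\]
The sum converges to $\int\mathcal E\,d\m\le\bar\Lambda+\delta$. This is the first bound in \eqref{goal}.

\textbf{Step 5. \emph{The mean field.}} Let $\|g\|_*\le1$. Since $\E[\tilde Z_t\mid\theta_*]=0$, we have $\E[D_xg(S_*,Y_*)\cdot\tilde Z_t]=0$ for $t\ge t_1$. Replace $X_t$ by $S_t+h\tilde Z_t$, expand $g$ to first order, and use that $D_xg$ is Lipschitz. This gives
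\[
\big|\E[g(X_t,Y_t)-g(S_t,Y_t)]\big|\le h\,\E|Z_t-\tilde Z_t|+Ch^2+Ch\sqrt{n\tau}=:\eta_\eps(t).
\]
The second bound in \eqref{goal} follows from \eqref{L2}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AMS} Altarovici, A., Muhle-Karbe, J., and Soner, H.~M. Asymptotics for fixed transaction costs. \emph{Finance Stoch.} 19 (2015).
\bibitem{ALS} Alvarez, F., Lippi, F., and Souganidis, P. Price setting with strategic complementarities as a mean field game. \emph{Econometrica} 91 (2023).
\bibitem{ALN} Antonelli, G., Le Donne, E., and Nicolussi Golo, S. Lipschitz Carnot--Carath\'eodory structures and their limits. arXiv:2111.06789 (2021).
\bibitem{Aut} Autran, A. Singular tracking of fractional Brownian motion under proportional costs. arXiv:2611.01727 (2026).
\bibitem{Bar} Barro, R.~J. A theory of monopolistic price adjustment. \emph{Rev. Econ. Stud.} 39 (1972).
\bibitem{Bel} Bella\"iche, A. The tangent space in sub-Riemannian geometry. \emph{Sub-Riemannian Geometry}, Progr. Math. 144, Birkh\"auser (1996).
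\bibitem{Ber} Bertucci, C. Fokker--Planck equations of jumping particles and mean field games of impulse control. \emph{Ann. Inst. H. Poincar\'e C} 37 (2020).
\bibitem{BR} Bressan, A. and Rampazzo, F. On differential systems with vector-valued impulsive controls. \emph{Boll. Un. Mat. Ital. B} (7) 2 (1988).
\bibitem{Bro} Brockett, R.~W. Control theory and singular Riemannian geometry. \emph{New Directions in Applied Mathematics}, Springer (1982).
\bibitem{CRT} Cai, J., Rosenbaum, M., and Tankov, P. Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Ann. Appl. Probab.} 27 (2017).
\bibitem{CRT2} Cai, J., Rosenbaum, M., and Tankov, P. Asymptotic optimal tracking: feedback strategies. \emph{Stochastics} 89 (2017).
\bibitem{CGL} Cao, H., Guo, X., and Lee, J.~S. Approximation of $N$-player stochastic games with singular controls by mean field games. arXiv:2202.06835 (2022).
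\bibitem{DH} Denkert, R. and Horst, U. Extended mean-field games with multi-dimensional singular controls and non-linear jump impact. \emph{SIAM J. Control Optim.}; arXiv preprint, February 2024.
\bibitem{Dix} Dixit, A. Analytical approximations in models of hysteresis. \emph{Rev. Econ. Stud.} 58 (1991).
\bibitem{FH} Fu, G. and Horst, U. Mean field games with singular controls. \emph{SIAM J. Control Optim.} 55 (2017).
\bibitem{GZ} Gauthier, J.-P. and Zakalyukin, V. On the motion planning problem, complexity, entropy, and nonholonomic interpolation. \emph{J. Dyn. Control Syst.} 12 (2006).
\bibitem{HMC} Huang, M., Malham\'e, R.~P., and Caines, P.~E. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006).
\bibitem{JS} Jane\v cek, K. and Shreve, S.~E. Asymptotic analysis for optimal investment and consumption with transaction costs. \emph{Finance Stoch.} 8 (2004).
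\bibitem{Jea03} Jean, F. Entropy and complexity of a path in sub-Riemannian geometry. \emph{ESAIM Control Optim. Calc. Var.} 9 (2003).
\bibitem{Jea} Jean, F. Control of nonholonomic systems and sub-Riemannian geometry. arXiv:1209.4387 (2012).
\bibitem{Lac} Lacker, D. Mean field games via controlled martingale problems: existence of Markovian equilibria. \emph{Stochastic Process. Appl.} 125 (2015).
\bibitem{LL} Lasry, J.-M. and Lions, P.-L. Mean field games. \emph{Jpn. J. Math.} 2 (2007).
\bibitem{PST} Possama\"i, D., Soner, H.~M., and Touzi, N. Homogenization and asymptotics for small transaction costs: the multidimensional case. \emph{Comm. Partial Differential Equations} 40 (2015).
\bibitem{Rog} Rogers, L.~C.~G. Why is the effect of proportional transaction costs $O(\delta^{2/3})$? \emph{Mathematics of Finance}, Contemp. Math. 351, AMS (2004).
\bibitem{ST} Soner, H.~M. and Touzi, N. Homogenization and asymptotics for small transaction costs. \emph{SIAM J. Control Optim.} 51 (2013).
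\end{thebibliography}

\end{document}
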